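# Propositional Defeasible Logic Remains Linear with Derived Priorities and Sparse Conflict Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher proved that the consequences of a propositional defeasible theory can be computed in linear time, provided that each literal conflicts only with its complement and that priorities form a fixed list of pairs. We relax both provisos. A conflict may be any conditional constraint of the form "at most $k$ of these literals". Priorities may depend on the conclusions of the theory, and may be given as paths in acyclic graphs, each graph serving one pair of heads.

With team defeat, a theory of size $N$ is evaluated in time $O(\kappa N)$, where $\kappa=O(\sqrt N)$ is a sparsity parameter. This is linear for conflicts of bounded size, however they overlap, and for conflicts of any size when each literal lies in boundedly many. For two-member conflicts and priorities listed pair by pair, the linear bound extends to annotated defeasible logic. This proves a conjecture of Governatori and Maher. Reductions from triangle detection and Hitting Set give conditional limits to these results.

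## 1 Introduction

Defeasible logic is unusual among non-monotonic formalisms in having very cheap inference. Maher (2001) showed that all consequences of a propositional theory with $N$ symbols can be found in time $O(N)$. He attributed the bound to three features. Failure does not include loop detection, conflict is static and involves only complementary literals, and the superiority relation is static and can be eliminated cheaply. He expected inference to become more complex when a literal has unboundedly many rivals, or when its rivals are not known in advance.

Linear bounds have since been given for variants with individual defeat or ambiguity propagation (Billington et al. 2010), for a deontic extension (Governatori et al. 2013), and for a logic designed for large data sets (Maher et al. 2020). These logics keep a fixed pattern of conflict and a static superiority relation. Annotated defeasible logic (Governatori and Maher 2017) contains Maher's logic and its three main variants, and lets them interact within one theory. Its authors proved a quadratic bound and conjectured a linear one (their Conjecture 5).

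Richer conflicts and priorities have also been studied. Billington (1997) lets a literal have several rivals, and Nute (2003) allows conflict sets of any size. Antoniou (2004) lets priorities be derived. Courteous logic programs came with a quadratic algorithm for the acyclic case (Grosof 1997), and later gained mutual exclusions and derived priorities (Grosof et al. 1999). Brewka (1996) gives a cubic algorithm for a well-founded semantics with derived preferences. We take these language features from that literature, while keeping Maher's notion of failure. We know of no earlier linear bound for them.

We show that linear complexity needs neither complementary conflict nor static priorities.

- For conditional cardinality constraints and conditional priority graphs, inference with team defeat takes time $O(\kappa N)$, which is always $O(N^{3/2})$ (Theorem 2). The sparsity parameter $\kappa$ is constant for Maher's theories and for much wider classes (Corollary 1). The bound can be smaller than his even on his own theories. A transitive ordering of the rules for an atom and its negation now costs only the size of its Hasse diagram.
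- Annotated defeasible logic has linear complexity, even with arbitrary conditional two-member conflicts and conditional priorities listed pair by pair (Theorem 3).
- Priorities given by numerical ranks can be handled in time $O(N\log N)$ when the conflicts are sparse (Theorem 4).

Section 2 defines the logic. Section 3 introduces networks whose gates read a shared list with exceptions, and solves them in linear time. Section 4 translates theories into such networks. Section 5 examines the restrictions that remain.

## 2 Defeasible Logic

### 2.1 An Informal Presentation

A theory has facts and three kinds of rules. Strict rules ($\rightarrow$) transmit certainty. Defeasible rules ($\Rightarrow$) give reasons that may be overridden. Defeaters ($\leadsto$) give reasons that serve only to obstruct other conclusions.

Ordinarily the only rival of a literal is its complement. We allow a theory to declare that at most $k$ members of a set of literals should hold. A member $q$ is then blocked if at least $k$ other members *threaten* it. A rival threatens $q$ if it is certain, or if it has an applicable rule that no applicable rule for $q$ overrides. Different rules for $q$ may override different opponents, which is called *team defeat*.

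**Example 1.** A shop grants at most one of the discounts $d_0,d_5,d_{10}$. The facts are $member$ and $sale$, and the rules are

$$r_1: member\Rightarrow d_5,\qquad r_2: sale\Rightarrow d_{10},\qquad r_3:\ \Rightarrow d_0,\qquad r_4: sale\Rightarrow clearance.$$

Both $r_1$ and $r_2$ override $r_3$. In addition, $r_2$ overrides $r_1$ provided that $clearance$ is proved. Since $r_4$ proves it, nothing threatens $d_{10}$, while $d_{10}$ threatens both of its rivals. So $d_{10}$ is the only discount concluded. □

### 2.2 Formal Definition

The complement of a literal $q$ is written ${\sim}q$. A rule $r$ has a body $A(r)$, which is a finite set of literals, and a head $C(r)$. We write $R[q]$ for the rules with head $q$. Among these, $R_s[q]$ are the strict rules and $R_{sd}[q]$ are those that are not defeaters.

**Definition 1.** An *extended theory* $D=(F,R,K,G)$ consists of the following finite data.

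- $F$ is a set of facts and $R$ is a set of rules.
- $K$ is a set of *conflicts*. A conflict $c$ has a body $A(c)$, a set $L(c)$ of literals called its *members*, and a *capacity* $k(c)$ with $1\le k(c)<|L(c)|$.
- $G$ assigns a *priority graph* $G(q,p)$ to some ordered pairs of distinct literals. This is a directed acyclic graph whose vertices are rules or auxiliary points. Each edge $e$ has a body $A(e)$.

A rule $t\in R[q]$ overrides $s\in R[p]$ when $G(q,p)$ has a path from $t$ to $s$ on which all bodies hold. The priorities are *flat* if every edge of each $G(q,p)$ runs from $R[q]$ to $R[p]$. Flat priorities are simply a list of conditional statements $t>s$.

A theory is *standard* if its conflicts are the pairs $\{p,\neg p\}$, its priorities are flat, and all bodies of conflicts and edges are empty. Every theory of Maher (2001) can be read as a standard theory of the same size, up to a constant factor.

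Priority graphs can be much shorter than lists of pairs. Suppose that $n$ totally ordered rules have heads alternating between $q$ and ${\sim}q$. A list needs $\Theta(n^2)$ pairs. We can instead take $G(q,{\sim}q)$ and $G({\sim}q,q)$ to be the path through the $n$ rules.

Throughout, $N$ is the number of symbols in $D$, and we consider the literals over the atoms of $D$. We use a random access machine with $O(\log N)$-bit words, and names are integers of magnitude $O(N)$. All our algorithms are deterministic.

The *degeneracy* of a graph is the least $d$ such that the graph can be emptied by repeatedly deleting a vertex of degree at most $d$. The degeneracy, and an orientation with all out-degrees at most $d$, can be found in linear time (Matula and Beck 1983).

**Definition 2.** The *incidence graph* of $D$ joins each conflict to its members. The *priority pattern* of $D$ joins literals $q$ and $p$ when $G(q,p)$ or $G(p,q)$ is given. Let $\iota$ and $\pi$ be their respective degeneracies, and put

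$$\kappa=1+\min(\iota,\pi).$$

A graph of degeneracy $d$ has at least $d(d+1)/2$ edges, so $\kappa=O(\sqrt N)$.

### 2.3 Proof Theory

The conclusions $+\Delta q$ and $+\partial q$ say that $q$ is provable definitely and defeasibly, respectively. The conclusions $-\Delta q$ and $-\partial q$ say that the attempt to prove it demonstrably fails. Each negative inference rule is the strong negation of the positive one (Antoniou et al. 2000). We can therefore express the two by a single three-valued equation, following the logic programming reading of Maher and Governatori (1999).

Variables are true, false or undefined. The connective $\mathsf{not}$ exchanges true and false. The threshold $[x_1,\dots,x_m]_{\ge k}$ is true if at least $k$ arguments are true, false if at least $m-k+1$ are false, and undefined otherwise. Disjunction is the case $k=1$, and conjunction is the case $k=m$. They are maximum and minimum in the order false $<$ undefined $<$ true, so they distribute over each other.

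All these connectives are monotone in the information order, where undefined lies below both true and false. Hence a finite system of equations $x=\varphi_x$ has a least solution in that order (compare Fitting 1985). To reach it, start with every variable undefined, and repeatedly assign a variable whose right side is true or false. We write these steps as $+x$ and $-x$.

For a rule, conflict or edge $y$, let $app(y)=\bigwedge_{a\in A(y)}\partial a$. For $t\in R[q]$ and $s\in R[p]$, let

$$sup(t,s)=\bigvee_{P}\ \bigwedge_{e\in P}app(e),$$

where $P$ ranges over the paths from $t$ to $s$ in $G(q,p)$. This is false if there is no such path or no such graph.

**Definition 3.** The *consequences* of $D$ are the conclusions $\pm\Delta q$ and $\pm\partial q$ in the least solution of

$$\Delta q=(q\in F)\vee\bigvee_{r\in R_s[q]}\ \bigwedge_{a\in A(r)}\Delta a, \tag{1}$$

$$\partial q=\Delta q\vee\Big(\big(\bigvee_{r\in R_{sd}[q]}app(r)\big)\wedge\mathsf{not}\bigvee_{c:\,q\in L(c)}block(q,c)\Big), \tag{2}$$

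where

$$block(q,c)=app(c)\wedge\big[\,threat(q,p):p\in L(c)\setminus\{q\}\,\big]_{\ge k(c)}, \tag{3}$$

$$threat(q,p)=\Delta p\vee\bigvee_{s\in R[p]}\Big(app(s)\wedge\mathsf{not}\bigvee_{t\in R_{sd}[q]}\big(app(t)\wedge sup(t,s)\big)\Big). \tag{4}$$

Call a rule *applicable* if $app$ is true for it, and *discarded* if $app$ is false. The next two propositions show that the definition extends the usual one, and that it respects the declared conflicts.

**Proposition 1.** *On the theories of Maher (2001), Definition 3 gives the same consequences as his proof theory.*

*Proof.* The conditions for (1) to be true and false are the inference rules $+\Delta$ and $-\Delta$. In a standard theory, the disjunction of blocks in (2) is just $threat(q,{\sim}q)$. So the right side of (2) is true exactly when $+\Delta q$ holds, or all of the following do:

- some rule in $R_{sd}[q]$ is applicable;
- $-\Delta{\sim}q$ holds;
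- each $s\in R[{\sim}q]$ is discarded or is inferior to an applicable rule in $R_{sd}[q]$.

This is the inference rule $+\partial$. The condition for falsity is its strong negation, which is the rule $-\partial$. Thus derivations and sequences of assignments produce the same conclusions. □

**Proposition 2.** *Suppose that the pairs $(t,s)$ for which $sup(t,s)$ is true in the least solution form an acyclic relation. Let $c$ be a conflict for which $app(c)$ is not false. If more than $k(c)$ members of $c$ are proved defeasibly, then all of those members are proved definitely.*

*Proof.* Let $W$ be the set of members proved defeasibly, and let $W'$ consist of those in $W$ not proved definitely. Suppose that $q\in W'$.

By (2), $q$ has an applicable rule and $block(q,c)$ is false. Hence fewer than $k(c)$ of the threats in (3) are true or undefined. Since $|W\setminus\{q\}|\ge k(c)$, some $p\in W\setminus\{q\}$ has $threat(q,p)$ false. By (4), $p\in W'$, and every applicable rule for $p$ is overridden by an applicable rule for $q$.

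Repeating the step from $q$ to $p$ produces a cycle in $W'$. Going around this cycle backwards produces an infinite ascending chain of rules, which contradicts acyclicity. So $W'$ is empty. □

## 3 Networks with Shared Lists

Equations (3) and (4) are too long to write out. A conflict with $n$ members contributes about $n^2$ threats, and the rules for $p$ are repeated for every rival of $p$. However, the repeated expressions differ only where a priority intervenes. We shall store the common part once and pay only for the differences.

**Definition 4.** A *network* consists of a finite set of variables, a collection of *lists* of variables, and one equation for each variable. An equation is either $x=\mathsf{not}\,y$ or a *gate*

$$g=\big[(V\setminus E),\,X\big]_{\ge k}.$$

Here $V$ is a list, $E$ is a set of positions in $V$, and $X$ is a sequence of variables. The arguments of the threshold are the entries of $V$ outside $E$, followed by $X$. We say that $g$ is a gate *on* $V$ that *omits* $E$ and *adds* $X$.

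The *size* of the network counts $1+|V|$ for each list, $1+|E|+|X|$ for each gate, and $1$ for each negation.

A gate is thus not charged for the list it reads. Ordinary conjunctions, disjunctions and constants are gates on the empty list.

Kulikov et al. (2019) showed that sums over complements of sparse sets, in any commutative semigroup, have linear-size circuits. We need general thresholds and a deterministic linear-time procedure. We obtain both by adding buckets to the counters of Dowling and Gallier (1984).

**Theorem 1.** *The least solution of a network can be computed in time linear in its size.*

*Proof.* Let $v$ range over the signs $+$ and $-$, standing for true and false. For a gate $g$ with $m=|V|-|E|+|X|$ arguments, put

$$\theta_+(g)=k,\qquad \theta_-(g)=m-k+1.$$

The right side of $g$ has value $v$ exactly when at least $\theta_v(g)$ arguments have value $v$.

The algorithm keeps a queue of variables that have been assigned but not yet processed. For each list $V$, let $n_v(V)$ count the positions processed with value $v$. Define $n_v(E)$ and $n_v(X)$ in the same way. For each unassigned gate we maintain

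$$need_v(g)=\theta_v(g)+n_v(E)-n_v(X).$$

The gate has $n_v(V)-n_v(E)+n_v(X)$ processed arguments of value $v$. So it should receive that value exactly when $n_v(V)\ge need_v(g)$.

Each list $V$ has doubly linked buckets $B_v(V,j)$ for $1\le j\le|V|+1$. We keep the following invariant.

> For each sign $v$, every unassigned gate $g$ on $V$ has $need_v(g)>n_v(V)$ and lies in the bucket $B_v\big(V,\min(need_v(g),|V|+1)\big)$.

To *settle* a variable is to assign it, enqueue it, and remove it from any buckets. Initially we settle with value $v$ each gate that has $\theta_v(g)\le0$, and we put the other gates in their buckets. While the queue is not empty, we remove a variable $y$, with value $v$, and do the following.

1. For each position $i$ of a list $V$ at which $y$ occurs:
   - (a) increment $need_v(g)$ for each unassigned gate $g$ on $V$ that omits $i$, and move $g$ to its new bucket;
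   - (b) increment $n_v(V)$;
   - (c) settle every gate in $B_v(V,n_v(V))$ with value $v$.
2. For each occurrence of $y$ among the added arguments of an unassigned gate $g$ on a list $V$, decrement $need_v(g)$. If it now equals $n_v(V)$, settle $g$ with value $v$. Otherwise move $g$ to its new bucket.
3. For each equation $x=\mathsf{not}\,y$, settle $x$ with the opposite value.

Step 1(a) preserves the invariant. Step 1(b) raises $n_v(V)$ by one, to a value at most $|V|$. The gates that then violate the invariant are exactly those in the bucket emptied by step 1(c). Step 2 lowers one $need$ by one and repairs any violation at once.

By induction, every assigned value holds in the least solution. When the queue is empty, every assigned variable has the value of its right side. By the invariant and step 3, every unassigned variable has an undefined right side. The final assignment is therefore a solution, and hence the least one.

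The occurrence lists needed in steps 1–3 can be built in linear time. Each list position, omission, added argument and negation is handled at most once, at constant cost. Each variable is settled at most once. □

## 4 The Linear Algorithm

We turn a system of equations into a network by giving names to subexpressions. In every construction below, the dependencies among these auxiliary variables are acyclic. Eliminating them gives right sides that agree with the original ones under every three-valued assignment.

An assignment to the original variables therefore extends, uniquely and monotonically, to one that satisfies the auxiliary equations. This is an order isomorphism between the solutions of the system and those of the network. In particular, the least solutions agree on the original variables.

### 4.1 The Transformation

Let $T$ be the set of triples $(q,p,c)$ such that $G(q,p)$ is given and $q,p\in L(c)$. These triples mark the places where a priority affects a conflict. We find them with the degeneracy method for listing triangles, which goes back to Chiba and Nishizeki (1985).

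**Lemma 1.** *The set $T$ has $O(\kappa N)$ elements and can be listed in time $O(\kappa N)$.*

*Proof.* We first generate $O(\kappa N)$ candidates that include all of $T$.

Suppose that $\iota\le\pi$, and orient the incidence graph with out-degrees at most $\iota$.

- For each conflict $c$, generate $(q,p,c)$ for all out-neighbours $q,p$ of $c$. This gives at most $\iota|L(c)|$ candidates.
- For each given graph $G(q,p)$, generate $(q,p,c)$ for every out-neighbour $c$ of $q$ or of $p$. This gives at most $2\iota$ candidates.

For a triple in $T$, either both incidence edges leave $c$, or one of them enters $c$. So the triple is generated.

Suppose instead that $\pi<\iota$, and orient the priority pattern with out-degrees at most $\pi$. For each conflict $c$, each $q\in L(c)$, and each out-neighbour $p$ of $q$, generate $(q,p,c)$ and $(p,q,c)$. This gives at most $2\pi|L(c)|$ candidates for $c$, and again includes all of $T$.

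Radix sort the candidates on $(q,c)$, on $(p,c)$, and on $(q,p)$. Each time, merge them with the sorted list of memberships or of given graphs, and drop those that do not match. One more sort removes duplicates. Each pass takes time $O(\kappa N)$. The merges also attach to each triple the positions of $q$ and $p$ in $L(c)$ and a pointer to $G(q,p)$. □

**Lemma 2.** *Given $T$ with these pointers, a network for equations (1)–(4) can be built in time $O(N+|T|)$.*

*Proof.* Equations (1) and (2) and the expressions $app(y)$ have total length $O(N)$, and we use ordinary gates for them. It remains to represent threats and blocks.

*Priorities.* For each vertex $w$ of each given graph $G(q,p)$, introduce

$$reach_{q,p}(w)=own(w)\vee\bigvee_{e=(w',w)}\big(app(e)\wedge reach_{q,p}(w')\big).$$

Here $own(w)$ is $app(w)$ if $w\in R_{sd}[q]$, and is false otherwise. These equations have total size $O(N)$.

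By induction along a topological order, and by distributivity, $reach_{q,p}(w)$ is the disjunction of $app(t)\wedge\bigwedge_{e\in P}app(e)$ over all $t\in R_{sd}[q]$ and all paths $P$ from $t$ to $w$. For a vertex $s\in R[p]$, this is the innermost disjunction of (4). For a rule $s\in R[p]$ outside the graph, that disjunction is false.

*Threats.* For each literal $p$, make one list $U_p=(app(s):s\in R[p])$, and put

$$plain(p)=\Delta p\vee\bigvee U_p.$$

If $G(q,p)$ is not given, then $threat(q,p)=plain(p)$ and no new variable is needed.

If it is given, let $S$ be the set of rules for $p$ among its vertices. Then $threat(q,p)$ is a gate on $U_p$ with threshold 1. It omits the positions of $S$. It adds $\Delta p$, and it adds $app(s)\wedge\mathsf{not}\,reach_{q,p}(s)$ for each $s\in S$. This has size $O(1+|S|)$, which we charge to $G(q,p)$. The total is $O(N)$.

*Blocks.* For each conflict $c$, make one list $V_c=(plain(p):p\in L(c))$. For $q\in L(c)$, let $Q=\{p:(q,p,c)\in T\}$. The threshold in (3) is a gate on $V_c$ with threshold $k(c)$. It omits the positions of $\{q\}\cup Q$, and adds $threat(q,p)$ for each $p\in Q$. This has size $O(1+|Q|)$. Summing over all pairs $(q,c)$ gives $O(N+|T|)$. □

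In Example 1, the gate for $d_5$ reads the list $(plain(d_0),plain(d_5),plain(d_{10}))$. It omits the first two positions and adds $threat(d_5,d_0)$.

The algorithm lists $T$, builds the network, and solves it. Lemmas 1 and 2 and Theorem 1 give the main result.

**Theorem 2.** *The consequences of an extended theory with $N$ symbols can be computed in time $O(\kappa N)$, and hence in time $O(N^{3/2})$.*

**Corollary 1.** *Fix a constant $b$. The consequences can be computed in time $O(N)$ for extended theories that satisfy either of these conditions:*

1. *each literal belongs to at most $b$ conflicts that have more than $b$ members;*
2. *for each literal $q$, the graph $G(q,p)$ is given for at most $b$ literals $p$.*

*Proof.* In the first case, delete from the incidence graph the conflicts with at most $b$ members, then the literals, then the remaining conflicts. This shows that $\iota\le b$. In the second case, any $n$ literals span at most $bn$ edges of the priority pattern, so $\pi\le2b$. □

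The first condition with $b=2$ includes Maher's theorem. It also includes every theory whose conflicts are pairs, however many rivals a literal has and whatever conditions the conflicts and priorities carry.

### 4.2 Annotated Theories

Annotated defeasible logic has four tags $d\in\{\partial,\partial^*,\delta,\delta^*\}$. The starred tags use *individual defeat*, in which a single rule must override all opponents. The tags $\delta$ and $\delta^*$ propagate ambiguity, so an opposing rule need only be *supported*. For each tag $d$ and literal $q$ there is a variable $d\,q$ for provability and a variable $\sigma_d\,q$ for support.

A body element is an annotated literal $d'a$ or $\mathsf{free}\,a$, possibly preceded by $\mathsf{fail}$. Bodies of strict rules are unannotated and count as free. We define two conjunctions over a body $A(y)$, reading $\mathsf{fail}$ as $\mathsf{not}$ in both.

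- In $app_d(y)$, the element $d'a$ stands for the variable $d'a$, and $\mathsf{free}\,a$ stands for $d\,a$.
- In $sapp_d(y)$, the element $d'a$ stands for $\sigma_{d'}a$, and $\mathsf{free}\,a$ stands for $\sigma_d\,a$.

Let $att_d$ be $app_d$ for $d\in\{\partial,\partial^*\}$, and $sapp_d$ otherwise.

We allow arbitrary two-member conflicts and flat priorities, both with annotated bodies. Call $q$ and $p$ *rivals* if $L(c)=\{q,p\}$ for some $c$. Let $on_d(q,p)$ be the disjunction of $att_d(c)$ over these conflicts, and let $on'_d(q,p)$ be the disjunction of $app_d(c)$. Let $sup_d(t,s)$ be the disjunction of $app_d(e)$ over the edges from $t$ to $s$.

For $r\in R_{sd}[q]$ and $s\in R[p]$, put

$$def_d(r,s)=\begin{cases}\bigvee_{t\in R_{sd}[q]}\big(app_d(t)\wedge sup_d(t,s)\big)&\text{if }d\in\{\partial,\delta\},\\[2pt] sup_d(r,s)&\text{if }d\in\{\partial^*,\delta^*\},\end{cases}$$

$$threat_d(r,p)=\Delta p\vee\bigvee_{s\in R[p]}\big(att_d(s)\wedge\mathsf{not}\,def_d(r,s)\big).$$

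With $p$ ranging over the rivals of $q$, put

$$over_d(r)=\bigvee_p\big(on_d(q,p)\wedge threat_d(r,p)\big),$$

$$beaten_d(r)=\bigvee_p\ \bigvee_{s\in R[p]}\big(on'_d(q,p)\wedge app_d(s)\wedge sup_d(s,r)\big).$$

The consequences are given by the least solution of (1) together with

$$d\,q=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\big(app_d(r)\wedge\mathsf{not}\,over_d(r)\big), \tag{5}$$

$$\sigma_d\,q=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\big(sapp_d(r)\wedge\mathsf{not}\,beaten_d(r)\big). \tag{6}$$

With standard conflicts and priorities, this is the logic of Governatori and Maher (2017). They define it by a meta-program under Kunen's semantics, and its clauses correspond to our equations as follows.

| Clauses | Equation |
|---|---|
| c1, c2 | (1) |
| c3, c4, c11, c12 | $app_d$ and $sapp_d$ |
| c5–c10 | (5) |
| c13–c15 | (6) |

We read c5 and c13 as saying that a definite literal holds under every annotation. Once instantiated to a theory, the meta-program is finite and propositional, so Kunen's semantics is the least solution of its equations. A conclusion about an annotated literal is read from a single variable, as in the definitions of $app_d$ and $sapp_d$.

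A direct instantiation contains a term for every pair of opposing rules, and so can have quadratic size. Two levels of shared lists avoid this.

**Theorem 3.** *The consequences of an annotated theory with two-member conflicts and flat priorities can be computed in time $O(N)$. In particular, Conjecture 5 of Governatori and Maher (2017) holds.*

*Proof.* Group conflicts and edges by radix sorting, and drop each $G(q,p)$ for which $q$ and $p$ are not rivals. For each of the four tags $d$, we build a part of the network of size $O(N)$.

The body expressions, the expressions $on_d$ and $on'_d$, and equations (5) and (6) have total length $O(N)$. So do the expressions $sup_d(t,s)$ for pairs joined by an edge. For all other pairs, $sup_d$ is false. Thus $beaten_d(r)$ needs at most one disjunct per edge entering $r$, and these expressions also have total length $O(N)$. Only $over_d$ remains.

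For each $p$, make the list $U_p=(att_d(s):s\in R[p])$, and put $plain_d(p)=\Delta p\vee\bigvee U_p$.

*Team defeat.* Here $def_d(r,s)$, $threat_d(r,p)$ and $over_d(r)$ depend on $r$ only through its head $q$. We build them once for $q$.

For each rival $p$, the threat is a gate on $U_p$ with threshold 1. It omits the rules $s$ entered by an edge of $G(q,p)$. It adds $\Delta p$, and it adds $att_d(s)\wedge\mathsf{not}\,def_d(r,s)$ for each omitted $s$. The expression $def_d(r,s)$ needs at most one disjunct per edge of $G(q,p)$ entering $s$. Finally, $over_d(r)$ has one disjunct per rival. The total size is $O(N)$.

*Individual defeat.* For each $q$, make a second list

$$W_q=\big(on_d(q,p)\wedge plain_d(p):p\text{ a rival of }q\big).$$

These lists have total length $O(N)$.

Fix $r\in R_{sd}[q]$. Let $S(r)$ be the set of rules entered by an edge from $r$, and let $P(r)$ be the set of their heads. For a rival $p\notin P(r)$, we have $threat_d(r,p)=plain_d(p)$.

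For $p\in P(r)$, the expression $threat_d(r,p)$ is a gate on $U_p$ with threshold 1. It omits $S(r)\cap R[p]$. It adds $\Delta p$, and it adds $att_d(s)\wedge\mathsf{not}\,sup_d(r,s)$ for each omitted $s$.

Then $over_d(r)$ is a gate on $W_q$ with threshold 1. It omits $P(r)$, and adds $on_d(q,p)\wedge threat_d(r,p)$ for each $p\in P(r)$. The gates for $r$ have total size $O(1+|S(r)|)$, which sums to $O(N)$.

The four parts share the variables $\Delta q$, $d\,q$ and $\sigma_d\,q$. Together with (1) they form one network of size $O(N)$, to which Theorem 1 applies. □

### 4.3 Ranked Theories

A *ranked theory* has facts, rules and conflicts as in Definition 1. In place of priority graphs, it gives each rule a rank $\rho(r)\in\{1,\dots,N\}$. Its consequences are defined by (1)–(4), with $sup(t,s)$ true if $\rho(t)>\rho(s)$ and false otherwise.

Priority graphs for a ranking may have size $\Theta(N^2)$, even when there is only one conflict. We avoid constructing them. The following lemma uses the idea behind radix heaps (Ahuja et al. 1990).

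**Lemma 3.** *Consider $n$ counters of $h$ bits, each of which either only rises or only falls. Let $m$ pairs $(a,b)$ be given, with $a$ rising and $b$ falling. During an online sequence of $M$ changes, each pair can be reported as soon as $a\ge b$, in total time $O((n+m+M)h)$.*

*Proof.* Number the bits from the most significant, and give each counter $h$ doubly linked lists. Report at once the pairs with $a\ge b$. Store every other pair in list $j$ of both its counters, where $j$ is the first bit at which they differ.

When a counter changes, let $i$ be the first bit at which its old and new values differ. The pairs in its lists $j<i$ are unaffected. Remove all pairs in its lists $j\ge i$, and then report or store each of them afresh.

Suppose that such a pair still has $a<b$. The new values lie between the old ones, so they keep the common first $j-1$ bits. Hence $i=j$, and the changed counter now agrees with the other at bit $j$. The pair therefore moves to a strictly later list, which we find by scanning onward from bit $j$.

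Each pair thus costs $O(h)$ over the whole run. Each change costs a further $O(h)$. □

**Theorem 4.** *The consequences of a ranked theory whose incidence graph has degeneracy $\iota$ can be computed in time $O((1+\iota)N\log N)$.*

*Proof.* Let $H(q,c)$ be the threshold in (3). Run the algorithm of Theorem 1 on the equations for $\Delta$, $\partial$, $app$ and $block$, treating the $H(q,c)$ as inputs. This network has size $O(N)$. It suffices to settle each $H(q,c)$ as soon as the processed values of $\Delta$ and $app$ determine it. The correctness argument of Theorem 1 then applies unchanged.

Each literal has four counters.

- $a(p)$ is $N+1$ if $\Delta p$ is true. Otherwise it is the greatest rank of an applicable rule in $R[p]$, or $0$ if there is none.
- $b(q)$ is the greatest rank of an undiscarded rule in $R_{sd}[q]$, or $1$ if there is none.
- $a'(p)$ is $N+1$ if $\Delta p$ is not false. Otherwise it is the greatest rank of an undiscarded rule in $R[p]$, or $0$ if there is none.
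- $b'(q)$ is the greatest rank of an applicable rule in $R_{sd}[q]$, or $1$ if there is none.

By (4), $threat(q,p)$ is true exactly when $a(p)\ge b(q)$. It is false exactly when $a'(p)<b'(q)$, that is, when $N+1-a'(p)\ge N+2-b'(q)$.

The counters $a$ and $b'$ only rise, while $b$ and $a'$ only fall. They change $O(N)$ times in all. Pointers into the rule lists, sorted by rank, maintain them in total time $O(N)$.

Detecting truth and detecting falsity of $H(q,c)$ are therefore two instances of one task. We have rising counters $a(p)$ and falling counters $b(q)$, and must report $(q,c)$ once

$$slack(q,c)=\theta(c)-\big|\{p\in L(c)\setminus\{q\}:a(p)\ge b(q)\}\big|$$

is at most zero. For truth, $\theta(c)=k(c)$. For falsity, $\theta(c)=|L(c)|-k(c)$.

Orient the incidence graph with out-degrees at most $\iota$. Call a member $p$ *heavy in $c$* if the edge runs from $c$ to $p$, and *light in $c$* otherwise. A conflict has at most $\iota$ heavy members. A literal is light in at most $\iota$ conflicts.

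At most $2\iota|L(c)|$ ordered pairs of distinct members of $c$ involve a heavy member. We track all these pairs by Lemma 3, and each report decrements one slack. For a heavy $q$, this accounts for all of $slack(q,c)$.

For the light members of $c$, keep two balanced search trees. The first stores the values $a(p)$ and counts the entries in a range. The second stores the unreported members $q$, ordered by $b(q)$, with their slacks. With lazy additions and subtree minima, the second tree supports insertion, deletion, addition to an entry or a range, and finding a least slack. All these operations take time $O(\log N)$. The first tree supplies the initial counts among light members.

Changes are applied one at a time, in each conflict where the literal is light.

- If $a(p)$ rises from $x$ to $y$, update the first tree. Subtract one from the slack of every stored $q$ with $x<b(q)\le y$, and undo this for $q=p$ if it was affected.
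- If $b(q)$ falls from $y$ to $x$ and $q$ is still stored, reinsert it. Reduce its slack by the number of light $p\ne q$ with $x\le a(p)<y$.

Initially, and after each completed update, report and remove the members whose slack is at most zero. There are $O((1+\iota)N)$ tree operations and tracked pairs, each costing $O(\log N)$. □

## 5 Discussion

Two restrictions remain in our linear bounds. Corollary 1 needs sparsity. Theorem 3, which covers individual defeat, needs two-member conflicts and flat priorities. We give evidence that these restrictions cannot simply be dropped. The reductions are unconditional, but reading them as lower bounds requires the stated hypotheses.

### 5.1 Dense Conflicts

**Theorem 5.** *Let $\gamma\ge1$. If the consequences of every extended theory can be computed in time $O(N^\gamma)$, then a triangle in an $n$-vertex graph can be detected in time $O(n^{2\gamma})$. This holds even if the algorithm handles only unconditional conflicts of capacity 1 and flat, unconditional priorities.*

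*Proof.* Take no facts. Take the rule $z\Rightarrow z$ and, for each vertex $v$, the rules $t_v:z\Rightarrow x_v$ and $s_v:\ \Rightarrow y_v$. Let $t_v$ override $s_{v'}$ whenever $v$ and $v'$ are equal or non-adjacent. For each non-isolated vertex $w$, take a conflict of capacity 1 whose members are the $x_v$ and $y_v$ with $v$ adjacent to $w$. The theory has size $O(n^2)$.

In the least solution $\partial z$ is undefined, and so is every $app(t_v)$. Hence $threat(x_v,x_{v'})$ is undefined. Also, $threat(x_v,y_{v'})$ is true if $v$ and $v'$ are adjacent, and undefined otherwise.

By (2), $-\partial x_v$ holds exactly when some $block(x_v,c)$ is true. This happens exactly when $v$ is adjacent to a vertex $v'$ with which it has a common neighbour, that is, when $v$ lies in a triangle. □

A linear bound for all extended theories would thus detect triangles in time $O(n^2)$. Any exponent below $3/2$ would detect them in time $O(n^{3-\varepsilon})$ for some $\varepsilon>0$. Such a bound is at present known only through algebraic matrix multiplication (see Vassilevska Williams and Williams 2018).

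### 5.2 Individual Defeat

Individual defeat can be defined for every extended theory. Evaluate bodies with $\partial^*$. For $r\in R_{sd}[q]$, put

$$threat(r,p)=\Delta p\vee\bigvee_{s\in R[p]}\big(app(s)\wedge\mathsf{not}\,sup(r,s)\big).$$

Define $block(r,c)$ from these threats as in (3), and let

$$\partial^*q=\Delta q\vee\bigvee_{r\in R_{sd}[q]}\Big(app(r)\wedge\mathsf{not}\bigvee_{c:\,q\in L(c)}block(r,c)\Big).$$

This agrees with (5) when conflicts are pairs, priorities are flat, and all body elements are free literals. For each rule $r$, the paths from $r$, the threats and the blocks can be expressed by ordinary gates of total size $O(N)$. Inference therefore takes time $O(N^2)$.

In the *Hitting Set* problem we are given two families $\mathcal A,\mathcal B$, each of $n$ subsets of a set $\Omega$. We ask whether some $A\in\mathcal A$ meets every $B\in\mathcal B$. The Hitting Set Conjecture (Abboud et al. 2016) says that there is no $\varepsilon>0$ such that, for every constant $C$, instances with $|\Omega|\le C\log_2n$ can be solved in time $O(n^{2-\varepsilon})$.

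**Theorem 6.** *Assume the Hitting Set Conjecture, and let $0<\varepsilon\le1$. Then $+\partial^*q$ cannot be decided in time $O(N^{2-\varepsilon})$ for either of the following classes, even when all bodies are empty:*

1. *theories with complementary conflicts only and arbitrary priority graphs;*
2. *theories with flat priorities and conflicts of at most $m+1$ members, for some constant $m$ depending on $\varepsilon$.*

*Proof.* Both reductions have no facts, and have a rule $r_A:\ \Rightarrow q$ for each $A\in\mathcal A$.

For the first class, add the conflict $\{q,\neg q\}$ and a rule $s_B:\ \Rightarrow\neg q$ for each $B\in\mathcal B$. The graph $G(q,\neg q)$ has the elements of $\Omega$ as auxiliary points. It has an edge from $r_A$ to each element of $A$, and an edge from each element of $B$ to $s_B$.

Then $r_A$ overrides $s_B$ exactly when $A$ meets $B$. So $+\partial^*q$ holds exactly for the positive instances. Since $N=O(n\log n)$, the supposed algorithm would solve Hitting Set in time $O(n^{2-\varepsilon/2})$ for every $C$.

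For the second class, suppose that the running time is achievable for every constant $m$. Given $C$, put $m=\lceil4C/\varepsilon\rceil$. We use the familiar device of splitting $\Omega$ into nearly equal parts $\Omega_1,\dots,\Omega_m$.

For each $i$ and each $S\subseteq\Omega_i$, take an atom $p_{i,S}$ and a rule $s_{i,S}:\ \Rightarrow p_{i,S}$. Let $r_A$ override $s_{i,S}$ when $A$ meets $S$. For each $B\in\mathcal B$, take a conflict $c_B$ of capacity $m$ with members

$$q,\ \ p_{1,B\cap\Omega_1},\ \dots,\ p_{m,B\cap\Omega_m}.$$

Now $block(r_A,c_B)$ is false exactly when one of its $m$ threats is false, that is, when $A$ meets $B$. Again $+\partial^*q$ holds exactly for the positive instances.

There are at most $2m\,n^{C/m}$ atoms $p_{i,S}$. So the theory has size $O(n^{1+\varepsilon/4})$, and can be built in that time up to a logarithmic factor. Since $(1+\varepsilon/4)(2-\varepsilon)\le2-\varepsilon/2$, Hitting Set is solved in time $O(n^{2-\varepsilon/2})$ for every $C$. This contradicts the conjecture. □

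With team defeat, both classes have linear complexity by Corollary 1. Maher observed that team defeat makes no difference to the complexity of standard theories. For extended theories, under the Hitting Set Conjecture, it makes the difference between linear and nearly quadratic time.

## 6 Conclusion

With team defeat, propositional defeasible logic keeps its linear complexity under derived and compactly presented priorities and under conditional cardinality constraints, as long as the incidence graph or the priority pattern has bounded degeneracy. Without that assumption, inference takes time $O(N^{3/2})$. The same method proves that annotated defeasible logic has linear complexity.

We do not know whether the logarithm in Theorem 4 is necessary. We have also kept the original notion of failure throughout, so our upper bounds do not cover well-founded defeasible logics.
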